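# Global fixed-time trajectory tracking of underactuated surface ships with unknown non-diagonal inertia/damping matrices and without persistent excitation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study full-state tracking for a ship with no sway actuator whose inertia and damping matrices are non-diagonal and unknown within given bounds. The reference is any motion of the same hull whose velocity and input satisfy given bounds, and their current values are available to the controller. It may stop, restart or stay at rest. For every $T>0$ we construct a static $T$-periodic feedback under which the tracking error is uniformly stable and, from any initial time and state, is exactly zero after time $2T$. Tracking is therefore globally $\mathcal K$-exponential with every rate, without persistent excitation. The feedback is locally bounded, and is locally Lipschitz except at one instant per period. It is continuous everywhere when a modulus of continuity of the reference input is given. We also prove that this last hypothesis cannot in general be dropped.

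## 1. Introduction

For underactuated ships with diagonal inertia and damping matrices, global set-point stabilization was obtained in [2, 3], global $\mathcal K$-exponential tracking of exciting references in [4, 5], and a common law for both tasks, on particular classes of references, in [6]. Ma [1] treated known non-diagonal matrices with two separate controllers. The first gives global uniform asymptotic stabilization of a set point. The second is designed for global $\mathcal K$-exponential tracking under a persistent excitation (PE) condition.

Unknown parameters were later admitted for stabilization by Xie and Ma [7], and for non-diagonal tracking under a PE condition by Xie, Ma, Huang and Zhao [8]. Arbitrary references were tracked in [9], but only up to a residual error. Recently, Pettersen and Krstić [10] stabilized a set point by time-invariant feedback in polar coordinates, and Krstić and Pettersen [11] obtained $\mathcal K$-exponential docking behind a leader whose speed stays above a positive bound. Both designs use the hull coefficients. Small-time stabilization at rest was achieved by d'Andréa-Novel, Coron and Perruquetti [12] for the slider, an undamped vehicle with equal surge and sway inertia. On the negative side, Lizárraga [13] showed that for many underactuated systems no sufficiently regular causal feedback stabilizes all admissible trajectories.

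This work improves the tracking theorem of [1] in three respects at once.

- The PE condition is removed, so one law serves moving references and set points.
- All six errors, including the unactuated sway velocity, vanish in a prescribed time that does not depend on the initial state.
- The entries of the inertia and damping matrices are not used, and the hull need not be damped.

In exchange, the design needs a priori bounds on the matrices and on the reference velocity and input. For a continuous law it also needs a modulus of continuity of that input. We know of no earlier result giving exact fixed-time tracking of all six states for this class of references, even for a known hull.

Several tools are borrowed. Finite-time stabilization by continuous periodic feedback goes back to Coron [14], and a schedule of stages accumulating at one instant is used by Coron and Nguyen [15]. Repeated contracting maneuvers appear in [16], and fast oscillations that generate bracket directions in [17]. Our implicitly defined gain follows [18], and the passage from relay laws to Lipschitz laws is Filippov's closure argument [19]. The specific contributions are a spinning law that bounds the error in fixed time, and a family of maneuvers that correct lateral position and sway velocity whatever the reference does during the maneuver.

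Section 2 states the problem. Section 3 steers every initial error into a fixed ball. Section 4 steers that ball to zero and proves the main result, Theorem 2. Section 5 treats set points, small perturbations and unknown bounds, and Section 6 concludes.

**Notations:** The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$. We write $\operatorname{Sgn}\sigma=\{\operatorname{sgn}\sigma\}$ for $\sigma\ne0$, $\operatorname{Sgn}0=[-1,1]$, and $\operatorname{sat}\sigma=\max\{-1,\min\{1,\sigma\}\}$. Classes $\mathcal K$ and $\mathcal K_\infty$ have their usual meaning. Constants denoted by $C$ or implied by $O(\cdot)$ depend only on the bound $\Lambda$ below, and in Section 3 also on $T$. Further dependence is shown by a subscript. Differential relations hold almost everywhere.

## 2. Problem formulation

As in [1], the position $p\in\mathbb R^2$, heading $\psi\in\mathbb R$ and velocity $\nu=(u,v,r)^T$ obey

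$$
\mathbf M\dot\nu+\mathbf C(\nu)\nu+\mathbf D\nu=(\tau_u,0,\tau_r)^T,\qquad \dot p=\mathbf R(\psi)(u,v)^T,\qquad \dot\psi=r. \tag{1}
$$

Here $\mathbf R(\psi)$ is the rotation by $\psi$, $\tau=(\tau_u,\tau_r)$ is the input, and

$$
\mathbf M=\begin{bmatrix}m_{11}&0&0\\0&m_{22}&m_{23}\\0&m_{23}&m_{33}\end{bmatrix},\qquad
\mathbf D=\begin{bmatrix}d_{11}&0&0\\0&d_{22}&d_{23}\\0&d_{32}&d_{33}\end{bmatrix},
$$

$$
\mathbf C(\nu)=\begin{bmatrix}0&0&-m_{22}v-m_{23}r\\0&0&m_{11}u\\m_{22}v+m_{23}r&-m_{11}u&0\end{bmatrix}.
$$

Fix $\Lambda\ge1$ and a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$. A ship and a reference are *admissible* if the following hold.

**A1)** $\Lambda^{-1}I\le\mathbf M\le\Lambda I$ and $\|\mathbf D\|\le\Lambda$.

**A2)** The reference $(p_d,\psi_d,\nu_d)$ solves (1) on some time interval, with the same matrices and a measurable input $\tau_d$. It satisfies $|\nu_d|\le\Lambda$ and $|\tau_d|\le\Lambda$. On every interval of length $h$, the essential supremum of $|\tau_d(t)-\tau_d(t')|$ is at most $\omega(h)$.

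For $\omega\equiv2\Lambda$ the last condition is void. For $\omega(0)=0$ it prescribes a modulus of continuity. Replacing $\omega(h)$ by $\omega(h)+h$, we may assume $\omega(h)\ge h$.

Following [20], put $w=v+ar$, and set

$$
a=\frac{m_{23}}{m_{22}},\quad c=\frac{m_{11}}{m_{22}},\quad d=\frac{d_{22}}{m_{22}},\quad \beta=\frac{d_{23}}{m_{22}}-ad,\quad g_1=\frac1{m_{11}},\quad g_2=(\mathbf M^{-1})_{33}.
$$

The velocity equations become

$$
\dot u=g_1\tau_u+\frac{wr}{c}-g_1d_{11}u,\qquad \dot w=-dw-(cu+\beta)r,\qquad \dot r=g_2\tau_r+F(\nu), \tag{2}
$$

where $F$ is a polynomial of degree at most two with $F(u,0,0)=0$. By A1, all coefficients are bounded, $|a|\le\Lambda^2$, $c\in[\Lambda^{-2},\Lambda^2]$ and $g_i\in[\Lambda^{-1},\Lambda]$.

The tracking error is $e=(x,y,\varphi,u_e,v_e,r_e)$, where

$$
(x,y)^T=\mathbf R(\psi)^T(p-p_d),\qquad \varphi=\psi-\psi_d,\qquad (u_e,v_e,r_e)^T=\nu-\nu_d .
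$$

Its kinematic part satisfies

$$
\dot x=u-u_d\cos\varphi-v_d\sin\varphi+ry,\qquad
\dot y=v+u_d\sin\varphi-v_d\cos\varphi-rx,\qquad \dot\varphi=r_e. \tag{3}
$$

We use laws of the form

$$
\tau=\tau_d(t)+K(t,e,\nu_d(t)), \tag{4}
$$

with $K=(K_1,K_2)$ independent of the admissible ship and reference. Under (4), $\tau_d$ cancels from the error equations, and $\dot e$ is a smooth function of $(e,\nu_d,K)$ that vanishes at $e=0$, $K=0$. Skew symmetry of $\mathbf C$ gives $\frac{d}{dt}\nu^T\mathbf M\nu\le C(|\nu|^2+|\tau||\nu|)$. Together with (3), this yields the following fact.

**(B)** If $K$ is bounded, then on bounded time intervals $e$ and $\dot e$ are bounded, uniformly over admissible ships, admissible references and bounded sets of initial errors.

The control objective is to *find $K$ such that $e=0$ is uniformly stable and is reached from every initial state within a prescribed time.*

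## 3. Global ultimate boundedness in fixed time

The first part of the controller spins the ship at a rate that grows with the error. During the spin, the surge force acts on the position and on both linear velocities. The accumulated heading error is then unwound.

**Lemma 1.** Let $\xi\ge0$ be absolutely continuous and $b\ge0$ integrable on $[t_0,t_1]$. Let $k,\gamma>0$ and $\xi_*\ge0$. If $\dot\xi\le-k\xi^{1+\gamma}+b$ wherever $\xi>\xi_*$, then

$$
\xi(t)\le\xi_*+\|b\|_{L^1}+\min\{\xi(t_0),\,(k\gamma(t-t_0))^{-1/\gamma}\}.
$$

**Proof.** If $\xi\le\xi_*$ somewhere in $[t_0,t]$, integrate from the last such time. Otherwise $\tilde\xi=\xi-\int_{t_0}^{\,\cdot}b$ is nonincreasing and satisfies $\dot{\tilde\xi}\le-k\tilde\xi^{1+\gamma}$ while it is positive. Integrating this inequality gives the bound. □

For an integer $n\ge2\Lambda^2$, let $\ell=\ell(x,y,u,v)\ge1$ be the unique positive root of

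$$
\ell^{2n}=1+x^2+y^2+(u^2+v^2)/\ell^2. \tag{5}
$$

The function $\ell$ is smooth. Since $|x|,|y|\le\ell^n$ and $|u|,|v|\le\ell^{n+1}$, implicit differentiation gives

$$
|\ell_x|,|\ell_y|\le1,\qquad |\ell_u|,|\ell_v|\le\frac1{n\ell^{n}}. \tag{6}
$$

Also $\ell^2\le C(1+|e|)$.

Let $J_1,J_2$ be consecutive intervals of length $T/4$. With $H=H_0(1+|e|)^6$, define

$$
\begin{aligned}
&\text{on }J_1:&& G_1=-\ell^2x-\ell(u-v),&& G_2=-H\sigma,&&\sigma=r-\ell,\\
&\text{on }J_2:&& G_1=0,&& G_2=-H\sigma,&&\sigma=r+\varphi^3 .
\end{aligned}
$$

We apply these functions through a dead zone. For $t$ in the interior of $J_j$, put

$$
K_i=\operatorname{sgn}(G_i)\max\{|G_i|-b(t),0\},\qquad b(t)=b_0+\operatorname{dist}(t,\partial J_j)^{-1/2}, \tag{7}
$$

where $b_0\ge1$ bounds $|G_1|$ and $|G_2|$ for $e=0$, $|\nu_d|\le\Lambda$. At the end points put $K=0$. Then $K$ is locally Lipschitz and vanishes at $e=0$. Moreover $\tau=G+O(b)$, and $b$ is integrable.

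**Theorem 1.** For suitable $n$ and $H_0$, the law (7) has the following properties, uniformly over admissible ships and references.

1. Solutions starting at any time in $J_1\cup J_2$ from a bounded set of errors remain in a bounded set until the end of $J_2$.
2. There is $R_*$ such that every solution starting at the beginning of $J_1$ satisfies $|e|\le R_*$ at the end of $J_2$.

**Proof.** *The yaw loop.* On $J_1$, the identity $\dot v=\dot w-a\dot r$, together with (2), (3) and (6), gives

$$
\dot\sigma=(1+a\ell_v)\dot r-\ell_x\dot x-\ell_y\dot y-\ell_u\dot u-\ell_v\dot w
=-(1+a\ell_v)g_2H\sigma+O(1+|e|^2+b).
$$

Here $1+a\ell_v\ge1/2$. On $J_2$ we have $\dot\sigma=-g_2H\sigma+O(1+|e|^3+b)$. In both cases $\sigma^2=O((1+|e|)^6)$. For large $H_0$, therefore,

$$
\tfrac{d}{dt}|\sigma|\le-\sigma^2+Cb\qquad\text{whenever }|\sigma|>1 .
$$

By Lemma 1, $\sigma$ is bounded on each $J_j$ in terms of its initial value. For solutions starting at the beginning of $J_j$, it is bounded on the second half of $J_j$ independently of that value.

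*The interval $J_1$.* Consider a subinterval on which $|\sigma|\le S$. For the analysis only, set

$$
\lambda=\ell(x,y,u,w),\qquad z=(x,y,u/\lambda,w/\lambda)^T,\qquad f=(\dot x,\dot y,\dot u/\lambda,\dot w/\lambda)^T .
$$

Then $\lambda^{2n}=1+|z|^2$. By (6), $\ell^{n+1}$ is $2$-Lipschitz in its last argument, so

$$
|\lambda-\ell|\,\ell^n\le|\lambda^{n+1}-\ell^{n+1}|\le2|a||r|\le2|a|(\ell+S).
$$

Thus $\ell$ and $r$ both equal $\lambda+O_S(1)$. Substituting this in (2) and (3), and using $\lambda\le1+|z|$, we obtain

$$
f=\lambda\mathcal Az+O_S(1+|z|)+O(b),\qquad
\mathcal A=\begin{bmatrix}0&1&1&0\\-1&0&0&1\\-g_1&0&-g_1&g_1+1/c\\0&0&-c&0\end{bmatrix}.
$$

The characteristic polynomial of $\mathcal A$ is

$$
s^4+g_1s^3+\big(2+g_1(1+c)\big)s^2+g_1s+1 .
$$

The Routh–Hurwitz test reduces to $g_1(1+c)>0$, which holds. The matrices $\mathcal A$ range over a compact set, so the solutions $Q$ of $\mathcal A^TQ+Q\mathcal A=-2I$ are uniformly bounded and uniformly positive definite.

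Differentiating (5) gives $|\dot\lambda/\lambda|\le|z||f|/(n\lambda^{2n})$. Since $\dot z=f-(\dot\lambda/\lambda)(0,0,z_3,z_4)^T$, it follows that $|\dot z-f|\le|f|/n$. Choose $n\ge2\sup\|Q\|\|\mathcal A\|$, a condition that depends only on $\Lambda$. Then $V=z^TQz$ satisfies

$$
\dot V\le-\lambda|z|^2+C_S|z|(1+|z|)+Cb|z| .
$$

As $\lambda\ge|z|^{1/n}$, Lemma 1 applies to $\sqrt V$ with $\gamma=1/n$. This bounds $z$, hence $(x,y,u,v,r)$, and by integration $\varphi$. Property 1 follows on $J_1$. Applying the same estimate on the second half of $J_1$ bounds $(x,y,u,v,r)$ at the end of $J_1$ independently of the initial state.

*The interval $J_2$.* Here $K_1=0$. Let $V_2=(x+a)^2+y^2+(cu+\beta)^2+w^2$. By (2) and (3), all terms containing $r$ cancel in $\dot V_2$. Hence $\dot V_2\le C(1+V_2)$, whatever the yaw motion.

Furthermore $\dot\varphi=-\varphi^3+\sigma-r_d$. Lemma 1 therefore bounds $\varphi$, and with it $r=\sigma-\varphi^3$, in terms of the initial data. Applied on the second half of $J_2$, it bounds their final values by a constant. Together with the bound on $V_2$, this proves both properties. □

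## 4. Trajectory tracking

Let $q=(x,\varphi)$ and $E=(q,\dot q,y,v_e)$, with $\dot q$ given by (3). For each $\nu_d$, the map $e\mapsto E$ is a diffeomorphism that fixes $0$ and involves no ship parameter. This map and its inverse are smooth jointly with $\nu_d$. Differentiating (3) gives

$$
\ddot\varphi=g_2K_2+f_2,\qquad \ddot x=g_1K_1+y\ddot\varphi+f_1,\qquad |f_i|\le\Psi(|E|), \tag{8}
$$

where $\Psi\in\mathcal K_\infty$ depends only on $\Lambda$.

To analyze the two remaining coordinates, introduce

$$
Z=y+a\varphi,\qquad N=v_e+a\dot\varphi+(\beta+cu_d)\varphi+cr_dx .
$$

These equal $y$ and $v_e$ when $q=\dot q=0$. Equations (2) and (3) give

$$
\begin{aligned}
\tfrac{d}{dt}(v_e+a\dot\varphi)&=-d\,(v_e+a\dot\varphi)-(\beta+cu_d)\dot\varphi-cu_er,\\
u_e&=\dot x-u_d(1-\cos\varphi)+v_d\sin\varphi-ry .
\end{aligned}
$$

With $r=r_d+\dot\varphi$, substitution yields

$$
\begin{aligned}
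\dot Z&=N-x\dot\varphi+\mathbf a_Z\cdot q+O(\varphi^2),\\
\dot N&=-c\dot x\dot\varphi-dN+cr^2Z+\mathbf a_N\cdot q+O(\varphi^2+|\varphi\dot\varphi|+|\varphi|\dot\varphi^2).
\end{aligned} \tag{9}
$$

The remainders depend on the state only through $(q,\dot q)$, and

$$
\begin{aligned}
\mathbf a_Z&=\big(-(1+c)r_d,\ (1-c)u_d-\beta\big),\\
\mathbf a_N&=\big(c\dot r_d+c\,d\,r_d,\ c\dot u_d+d(\beta+cu_d)-cr_dv_d-acr_d^2\big).
\end{aligned}
$$

By A2 and (2), $\dot\nu_d$ is bounded and has essential oscillation $O(\omega(h))$ on intervals of length $h\le1$. On such an interval, therefore,

$$
\mathbf a_N=\bar{\mathbf a}_N+O(\omega(h)),\qquad \mathbf a_Z=\bar{\mathbf a}_Z(t)+O(h\,\omega(h)), \tag{10}
$$

with $\bar{\mathbf a}_N$ constant, $\bar{\mathbf a}_Z$ affine in $t$, and both $O(1)$.

**Remark 1.** For given $q(\cdot)$, system (9) is linear in $(Z,N)$, and its coefficients are bounded when $q$ and $\dot q$ are. We shall steer it through the terms $x\dot\varphi$ and $c\dot x\dot\varphi$, which need no motion of the reference. The terms $\mathbf a_Z\cdot q$ and $\mathbf a_N\cdot q$ can be much larger. By (10), their leading parts cancel when $q$ has two vanishing moments.

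We first design with relays. A *relay law* on a compact interval consists of a finite partition and, on the interior of each piece, an inclusion

$$
K_i\in-U_i\operatorname{Sgn}\sigma_i(t,E),\qquad i=1,2 .
$$

On each piece the *levels* $U_i$ are positive constants, and $\sigma_i$ is locally Lipschitz with $\sigma_i(t,0)=0$. A solution is a trajectory produced by a measurable input satisfying these inclusions.

**Lemma 2.** Suppose that, for all admissible ships and references, every solution of a relay law that starts with $E$ in a compact set $B$ ends in an open set $\mathcal O$. Then the same holds for some locally Lipschitz law that is bounded by the same levels and vanishes at $E=0$ and near both end times.

**Proof.** Put $K_i^l=-U_i\chi_l(t)\operatorname{sat}(l\sigma_i)$. The smooth function $\chi_l$ takes values in $[0,1]$, vanishes near the partition points, and equals $1$ at distance at least $1/l$ from them.

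Suppose that for every integer $l$ some admissible solution starts in $B$ and ends outside $\mathcal O$. By (B), along a subsequence the matrices converge, $e$ and $\nu_d$ converge uniformly, and $\tau_d$ and the applied $K^l$ converge weak-$*$ in $L^\infty$. Conditions A1 and A2 pass to the limit. So do the equations, which are affine in the inputs.

Consider the times, other than partition points, at which $\sigma_i\ne0$ on the limit trajectory. At each of them $K_i^l=-U_i\operatorname{sgn}\sigma_i$ for large $l$. At all other times the limit input lies in $[-U_i,U_i]$. The limit is thus a relay solution that starts in $B$ and ends outside $\mathcal O$, a contradiction. □

**Lemma 3 (alignment).** Given $m,R>0$, use the relay law

$$
\sigma_i=q_i+\frac{\dot q_i|\dot q_i|}{2m},\qquad U_2=\Lambda(2m+\Psi(R)),\qquad U_1=U_2+\Lambda R(\Lambda U_2+\Psi(R)).
$$

Let $p_0\ge\max_i(|q_i(0)|+\dot q_i(0)^2/m)$. As long as $|E|\le R$, every solution satisfies $|q_i|\le2p_0$ and $\dot q_i^2\le6mp_0$, and it has $q=\dot q=0$ for $t\ge4\sqrt{p_0/m}$.

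**Proof.** By (8), $\ddot q_i\operatorname{sgn}\sigma_i\le-2m$ when $\sigma_i\ne0$. Since $\dot\sigma_i=\dot q_i+|\dot q_i|\ddot q_i/m$, we get $\frac{d}{dt}|\sigma_i|\le-|\dot q_i|$ there. Hence $|\sigma_i|$ is nonincreasing.

If $\sigma_i\ne0$ on $[0,t)$, then $mt^2/2\le\int_0^t|\dot q_i|\le p_0$. So $\sigma_i$ reaches zero by time $\sqrt{2p_0/m}$, with $|q_i|\le2p_0$ until then. Afterwards $\dot q_i=-\sqrt{2m|q_i|}\operatorname{sgn}q_i$, and $q_i$ reaches zero within a further time $2\sqrt{p_0/m}$. Throughout, $\dot q_i^2\le2m(|\sigma_i|+|q_i|)\le6mp_0$. □

We now construct the lateral maneuvers. Set

$$
\kappa=\Lambda^{-4},\qquad L=100/\kappa,\qquad \iota_{1,2}=(\pm1,0),\qquad \iota_{3,4}=(0,\pm1).
$$

The polynomial $P(s)=\frac{d^2}{ds^2}[s^5(1-s)^5]$ has triple zeros at $0$ and $1$, and $P(s)\sim20s^3$ as $s\to0$. It satisfies $\int_0^1P=\int_0^1sP=0$.

For $j=1,\dots,4$, choose $\Gamma=\Gamma_j\in C_c^\infty(0,1)$ that equals $1$ at the zeros of $P$ in $(0,1)$ and satisfies

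$$
\int_0^1\Gamma=\int_0^1s\Gamma=\int_0^1(1-s)P'\Gamma'=0,\qquad
\Big(\frac1L\int_0^1P\Gamma',\ \Lambda^2\int_0^1P'\Gamma'\Big)=\iota_j . \tag{11}
$$

Such a $\Gamma$ exists because these linear conditions are independent. Indeed, point evaluations are independent of integration against polynomials. After integration by parts, it remains to check that $1,s,P',P'',sP''$ are independent. Suppose

$$
\lambda_0+\lambda_1s+\lambda_2P'+(\lambda_3+\lambda_4s)P''=0 .
$$

Evaluation at $0$ and $1$ gives $\lambda_0=\lambda_1=0$. Dividing by $P''$ and letting $s\to0$ and $s\to1$ gives $\lambda_3=\lambda_4=0$, and then $\lambda_2=0$.

By construction, $P^2+\Gamma^2>0$ on $(0,1)$.

**Lemma 4 (lateral maneuver).** There are $\varepsilon\in(0,1)$ and $\Phi\in\mathcal K$, depending only on $\Lambda$, with the following property. Let $h,A,X>0$ satisfy

$$
h\le\varepsilon,\qquad A\le\min\{\varepsilon,X\},\qquad h^2\omega(h)\le\varepsilon A, \tag{12}
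$$

and put $Y=AX$ and $\zeta=\big(y/(LY),\,hv_e/Y\big)$. For each $j$ there is a relay law on an interval of length $h$, with levels at most $\Phi(X/h^2)$, such that every solution starting with $q=\dot q=0$ and $|\zeta|_\infty\le5$ ends with $q=\dot q=0$ and

$$
\zeta^+=\zeta-\theta^2\kappa_j\iota_j+\Delta,\qquad |\Delta|_\infty\le\kappa/10 . \tag{13}
$$

Here $\zeta$ and $\zeta^+$ are the initial and final values, $\kappa_j\in[\kappa,1]$ and $\theta\in[0,1]$. Moreover $\theta=0$ if $\iota_j\cdot\zeta\le1$, and $\theta=1$ if $\iota_j\cdot\zeta\ge3$.

**Proof.** Take the interval to be $[0,h]$. Write $s=t/h$ and $q_*(t)=(XP(s),A\Gamma(s))$.

*Step 1: the ideal motion.* Let $q=\theta q_*$ with constant $\theta\in[0,1]$. Put $\bar Z=Z/Y$ and $\bar N=hN/Y$, and let a prime denote $d/ds$. We have $|q|=O(X)$, $A^2\le Y$ and $h^2r^2=O(h^2+A^2)$. Hence (9), (10) and (12) give

$$
\begin{aligned}
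\bar Z'&=\bar N-\theta^2P\Gamma'+\tfrac hY\,\bar{\mathbf a}_Z\cdot q+O(\varepsilon),\\
\bar N'&=-c\theta^2P'\Gamma'+\tfrac{h^2}Y\,\bar{\mathbf a}_N\cdot q+O\big(\varepsilon+h|\bar N|+(h^2+A^2)|\bar Z|\big).
\end{aligned}
$$

Separate the large linear terms by defining

$$
N_1(s)=\frac{h^2}Y\int_0^s\bar{\mathbf a}_N\cdot q\,ds',\qquad
Z_1(s)=\int_0^s\Big(N_1+\frac hY\,\bar{\mathbf a}_Z\cdot q\Big)ds' .
$$

Since $\int_0^1q\,ds=\int_0^1sq\,ds=0$, we have $N_1(1)=Z_1(1)=0$. Also $N_1=O(h^2/A)$ and $Z_1=O(h/A)$. As $\omega(h)\ge h$, condition (12) gives $h^3\le\varepsilon A$, and so

$$
h|N_1|+(h^2+A^2)|Z_1|=O(h^3/A+hA)=O(\varepsilon).
$$

Consequently $\tilde Z=\bar Z-Z_1$ and $\tilde N=\bar N-N_1$ satisfy

$$
\tilde Z'=\tilde N-\theta^2P\Gamma'+O(\varepsilon),\qquad
\tilde N'=-c\theta^2P'\Gamma'+O\big(\varepsilon(1+|\tilde Z|+|\tilde N|)\big).
$$

By Gronwall's inequality, $\tilde Z$ and $\tilde N$ are $O(1)$. Integrating and using (11), we find

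$$
\zeta^+=\zeta-\theta^2\kappa_j\iota_j+(\zeta_2/L,0)+O(\varepsilon),\qquad \kappa_{1,2}=1,\quad\kappa_{3,4}=c\Lambda^{-2}.
$$

Here $|\zeta_2|/L\le\kappa/20$. Fix $\varepsilon$ so that the last term is at most $\kappa/40$.

The same bounds give $Z=O(X)$ and $N=O(X/h)$. Hence, with $\mu=X/h^2$, we have $E=O(\mu)$ and $\ddot q=O(\mu)$ along the ideal motion.

*Step 2: storing $\theta$ in the state.* Take $\delta>0$ so small that $\Gamma=0$ on $[0,\delta]$ and $P'>0$ on $(0,\delta]$. Let $S:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,3/2]$ and to $1$ on $[5/2,\infty)$. With $\zeta$ evaluated at the current state, define $W(t,E)=\vartheta\,\dot q_*(t)$, where

$$
\vartheta=\begin{cases}
\Big(1-\dfrac{P(s)}{P(\delta)}\Big)S(\iota_j\cdot\zeta)+\dfrac{x}{XP(\delta)},&0\le s\le\delta,\\[3mm]
\dfrac{P(s)\,x/X+\Gamma(s)\,\varphi/A}{P(s)^2+\Gamma(s)^2},&\delta\le s<1 .
\end{cases}
$$

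The two formulas agree at $s=\delta$, and $W(t,0)=0$. Consider a motion with $\dot q=W$ that starts as in the statement.

For $s\le\delta$ we have $\varphi=0$. In the variables $\varsigma=P(s)/P(\delta)$ and $\xi=x/(XP(\delta))$, the equation for $x$ reads $d\xi/d\varsigma=(1-\varsigma)S+\xi$. Its solutions for $S\equiv0$ and $S\equiv1$ are $0$ and $\varsigma$. By comparison, $0\le\xi\le\varsigma$ and $0\le\vartheta\le1$. Let $\theta$ be the value of $\xi$ at $s=\delta$. For $s\ge\delta$, the unique solution of the linear equation $\dot q=W$ is $q=\theta q_*$.

Keep $h,A,X$ fixed and let $\delta\to0$. The following limits are uniform over admissible ships, references and initial values.

On $s\in[0,\delta]$, both $q$ and $\dot q$ tend to zero, so by (9) $\zeta$ changes by $o(1)$. For small $\delta$ this gives the asserted cases $\theta=0$ and $\theta=1$. At $s=\delta$, the pair $(Z,N)$ differs by $o(1)$ from that of the ideal motion with the same $\theta$. From then on both solve the same linear system, so the difference stays $o(1)$. Thus (13) holds for small $\delta$.

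Finally, on $[0,\delta)$ we have $\dot W_2=0$ and

$$
\dot W_1=\mu\Big[P''\vartheta+\frac{P'^2}{P(\delta)}(\vartheta-S)+P'(1-\varsigma)\frac{d}{ds}S(\iota_j\cdot\zeta)\Big].
$$

The last derivative is bounded independently of $\delta$, because $\varphi\equiv0$ there and (9) bounds $\dot y$ and $\dot v_e$. Also $P'^2/P(\delta)=O(\delta)$. We can therefore fix $\delta$ so that (13) holds and

$$
|E|\le C_1\mu,\qquad|\dot W|\le C_1\mu, \tag{14}
$$

with $C_1$ depending only on $\Lambda$. The bounds (14) hold equally on any initial segment of such a motion, with $\dot W$ understood as a right derivative.

*Step 3: enforcing the motion.* Use the relay law

$$
\sigma_i=\dot q_i-W_i,\qquad U_1=U_2=\Phi(\mu):=2\Lambda\big[(1+C_1\mu)C_1\mu+\Psi(C_1\mu)\big].
$$

Initially $\sigma=0$. Let $[0,t_*]$ be the maximal interval on which $\sigma=0$, and suppose $t_*<h$. Then (14) holds at $t_*$.

By (8), $\dot\sigma_2=g_2K_2+f_2-\dot W_2$, and $\dot W_2$ is a function of $(t,q,\dot q)$ that is right-continuous along the solution. Hence $|f_2-\dot W_2|<g_2U_2$ on a right neighborhood of $t_*$, and $\sigma_2$ remains zero there. On that neighborhood $\ddot\varphi=\dot W_2$, so

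$$
\dot\sigma_1=g_1K_1+y\dot W_2+f_1-\dot W_1 .
$$

The function $\dot W_1$ is also right-continuous. For $s<\delta$ it involves $\dot v_e$, which is continuous because $\varphi\equiv0$. By (14), $|y\dot W_2+f_1-\dot W_1|<g_1U_1$ just after $t_*$, so $\sigma_1$ also remains zero. This contradicts maximality.

Every solution is therefore a motion of Step 2, and by continuity it ends with $q=\dot q=0$. □

**Lemma 5.** For any $R_0,T>0$ there are $T'\in(0,T/4]$ and a bounded, locally Lipschitz law $K$ on $[0,T')\times\mathbb R^6\times\mathbb R^3$, vanishing at $e=0$ and near $t=0$, such that every admissible solution with $|e(0)|\le R_0$ has $e(T')=0$. If $\omega(0)=0$, then $\sup_{e,\nu_d}|K(t,e,\nu_d)|\to0$ as $t\to T'$.

**Proof.** *Initial alignment.* Apply Lemma 3 for time $T/8$, with $m$ so large that $4\sqrt{p_0/m}\le T/8$ for all the initial errors considered. Its bounds on $q$ and $\dot q$ do not depend on $R$. Through (9) they give $|E|\le R_1$, with $R_1$ independent of $R$. Taking $R=R_1+1$ shows that $|E|$ never reaches $R$. Hence all solutions end with $q=\dot q=0$ and $|y|,|v_e|\le R_1$.

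*The scales.* For $k\ge0$ put

$$
\rho=1-\kappa/10,\qquad Y_k=(R_1+1)\rho^k,\qquad A_k=\min\{\varepsilon,\sqrt{Y_k}\},\qquad X_k=Y_k/A_k .
$$

Let $\hat h_k>0$ solve $h^2\omega(h)=\varepsilon A_k$, and put $h_k=\min\{h_*,\hat h_k\}$. Since $\hat h_k^3\le\varepsilon A_k$, the $\hat h_k$ are summable. We can thus choose $h_*\le\varepsilon$ with $5\sum h_k\le T/8$.

The sequence $h_k$ is nonincreasing, and (12) holds for every $k$. For large $k$ we have $X_k=A_k$ and $h_k=\hat h_k$, so

$$
\mu_k:=X_k/h_k^2=\omega(h_k)/\varepsilon\to\omega(0)/\varepsilon,\qquad Y_k/h_k=A_k\mu_kh_k\to0 . \tag{15}
$$

Let $\zeta^k$ be the vector $\zeta$ for the parameters $(h_k,Y_k)$, and define

$$
B_k=\{E:\ |q|_\infty<\eta_k,\ |\dot q|_\infty<\eta_k,\ |\zeta^k|_\infty<4\},
$$

with $\eta_k\in(0,2^{-k}]$ chosen below. The initial alignment ends in $B_0$.

*Stage $k$.* Starting from the closure $\bar B_k$, first apply Lemma 3 with $m=\mu_k$ and $R=11L\mu_k$. As $\eta_k\to0$, the duration of this alignment and its bounds on $q,\dot q$ tend to zero. By (9), so does the change in $(y,v_e)$. Since $Y_k\le Y_k/h_k\le\mu_k$, we can choose $\eta_k$ so that $|E|<R$ throughout, the duration is at most $h_k$, and $\zeta^k$ changes by at most $\kappa/10$.

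Then apply the four maneuvers of Lemma 4 in turn. Fix $\iota\in\{\iota_1,\dots,\iota_4\}$, and suppose that $\iota\cdot\zeta^k\le M$ before a maneuver, with $M\ge4$. By (13) there are three cases.

- If $\iota_j\perp\iota$, then afterwards $\iota\cdot\zeta^k\le M+\kappa/10$.
- If $\iota_j=-\iota$, the same bound holds. Indeed, either $\theta=0$, or $\iota\cdot\zeta^k<-1$ beforehand.
- If $\iota_j=\iota$, then afterwards $\iota\cdot\zeta^k\le\max\{M-\kappa,3\}+\kappa/10=M-\kappa+\kappa/10$.

In the first two cases the argument works for every $M\ge3$, so it also applies after the third case has occurred. Hence $|\zeta^k|_\infty\le5$ before each maneuver, and at the end of the stage

$$
|\zeta^k|_\infty\le4+\tfrac{5\kappa}{10}-\kappa<4\rho .
$$

Since $h_{k+1}\le h_k$ and $q=\dot q=0$, the stage ends in $B_{k+1}$. Its levels are bounded by a fixed class $\mathcal K$ function of $\mu_k$.

*Concatenation.* Apply Lemma 2 separately to the initial alignment and to each stage, and place the resulting laws one after another. Their total duration $T'$ is at most $T/4$. By (15), the levels are bounded, and they tend to zero if $\omega(0)=0$.

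At the start of stage $k$ we have $E\in B_k$, and by (15) these sets shrink to the origin. By (B), the solution extends continuously to $T'$. Hence $e(T')=0$. □

We can now state the main result.

**Theorem 2.** For every $T$, $\Lambda$ and $\omega$ there are a function $\alpha\in\mathcal K_\infty$ and a law $K(t,e,\nu_d)$, defined for $|\nu_d|\le\Lambda$, with the following properties.

1. $K$ is $T$-periodic and locally bounded, vanishes at $e=0$, and is locally Lipschitz at every point with $t\notin T\mathbb Z$. If $\omega(0)=0$, it is continuous everywhere.
2. For every ship and reference satisfying A1–A2, every initial time $t_0$ and every $e(t_0)\in\mathbb R^6$, the closed loop (1), (4) has a unique forward solution for as long as the reference is defined. This solution satisfies

$$
|e(t)|\le\alpha(|e(t_0)|)\quad(t\ge t_0),\qquad e(t)=0\quad(t\ge t_0+2T). \tag{16}
$$

In particular, for every $\gamma>0$,

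$$
|e(t)|\le\exp(2\gamma T)\,\alpha(|e(t_0)|)\exp(-\gamma(t-t_0)).
$$

**Proof.** Take $R_*$ from Theorem 1, and take $T'$ from Lemma 5 with $R_0=R_*$. Define $K$ on one period as follows:

- zero on $[0,T/2-T']$;
- the law of Theorem 1 on $[T/2-T',T-T']$;
- the law of Lemma 5 on $[T-T',T)$.

Extend $K$ periodically. Property 1 is then immediate.

Solutions exist by Theorem 1 and (B). They are unique forward in time, because $K$ is locally Lipschitz off $T\mathbb Z$ and is zero on an interval following each multiple of $T$. The interval $[t_0,t_0+2T]$ contains a full period. At the end of that period $e=0$, and by uniqueness $e$ stays zero.

Let $\alpha_0(s)$ be the supremum of $|e(t)|$ over $t\ge t_0$, all $t_0$, and all admissible solutions with $|e(t_0)|\le s$. Theorem 1 and (B) show that $\alpha_0(s)$ is finite.

To see that $\alpha_0(s)\to0$ as $s\to0$, it suffices to consider one period, since at most two are involved. Let $\eta\in(0,1)$. While $|e|\le1$, the derivative $\dot e$ is uniformly bounded. So for small $\delta$, the error changes by less than $\eta/2$ on $[T-\delta,T]$. On $[0,T-\delta]$ we have $|\dot e|\le C'|e|$ for $|e|\le1$, with $C'$ independent of the ship and the reference. Gronwall's inequality then keeps sufficiently small initial errors below $\eta/2$ on that interval.

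Any $\mathcal K_\infty$ majorant $\alpha$ of $\alpha_0$ satisfies (16). □

**Remark 2.** Every reference allowed in [1, Theorem 2] has bounded velocity and input. It therefore satisfies A2 with $\omega\equiv2\Lambda$ for large $\Lambda$. The rate obtainable in [1] is limited by the hull: along a straight reference, its error system (21) retains the modes $-d$ and $-d/c$ whatever the gains. No such limit appears in (16).

The next theorem shows that boundedness of $\tau_d$ alone does not allow a continuous law. The idea of letting the reference react to the feedback comes from [13].

**Theorem 3.** Fix a ship and put $u_*=-\beta/c$. Let $\Lambda>\max\{|u_*|,|d_{11}u_*|\}$ and $\omega\equiv2\Lambda$. There is no continuous law (4), periodic or not, for which all solutions along all references satisfying A2 obey (16) with some $T>0$ and $\alpha\in\mathcal K_\infty$. This holds even if $K$ may depend on the ship.

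**Proof.** Suppose such a law exists. The straight motion with $\nu_*=(u_*,0,0)^T$ and $\tau_*=(d_{11}u_*,0)$ satisfies A2. Applying (16) with zero initial error gives $K(t,0,\nu_*)=0$ for all $t$.

Now drive the reference by

$$
\tau_{ud}=d_{11}u_d-\frac{w_dr_d}{cg_1},\qquad \tau_{rd}=-\frac{F(\nu)}{g_2}-K_2(t,e,\nu_d),
$$

where $w_d=v_d+ar_d$. Start at $t=0$ from equal poses, with $\nu_d=\nu_*$ and $\nu=(u_*,v_0,0)^T$, $v_0\ne0$. Peano's theorem provides a solution of the coupled equations. By (2),

$$
u_d\equiv u_*,\qquad r\equiv0,\qquad w_d\equiv0,\qquad w(t)=v_0\exp(-dt).
$$

Thus $\nu_d=(u_*,ar_e,-r_e)^T$. By continuity of $K$, there is $\eta>0$ such that $|e|\le\eta$ and $t\in[0,2T]$ imply $|\nu_d|<\Lambda$ and $|\tau_d|<\Lambda$.

Choose $v_0$ with $\alpha(|v_0|)<\eta$. As long as $|e|\le\eta$, the reference satisfies A2, and (16) gives $|e|<\eta$. The solution therefore continues to time $2T$ with a reference satisfying A2. At that time $v_e+ar_e=v_0\exp(-2dT)\ne0$, contradicting (16). □

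## 5. Point stabilization and further consequences

A set point is a reference with $\nu_d=0$ and $\tau_d=0$. Theorem 2 with $\omega(h)=h$ therefore gives a fixed-time, parameter-free counterpart of the stabilization result of [1], with a continuous rather than a smooth law.

**Corollary 1.** For every $T$ and $\Lambda$, one continuous $T$-periodic law $\tau=K(t,e,0)$ achieves (16) at every set point for all ships satisfying A1.

Continuity of the law also gives tolerance to small noise and disturbances.

**Corollary 2.** Let $\omega(0)=0$, let $K$ be the law of Theorem 2, and let $R\ge\eta>0$. There is $\delta>0$ with the following property. Add a measurable disturbance of norm at most $\delta$ to the three force equations of the controlled ship, and measurable noise of norm at most $\delta$ to the argument $e$ of $K$. Then, for admissible ships and admissible references on $[t_0,\infty)$, every solution with $|e(t_0)|\le R$ satisfies $|e(t)|\le\alpha(R)+1$ for $t\ge t_0$ and $|e(t)|\le\eta$ for $t\ge t_0+2T$.

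**Proof.** By periodicity, take $t_0\in[0,T]$. Consider solutions on $[t_0,t_0+4T]$, stopped if $|e|$ reaches $\alpha(R)+1$. They are uniformly Lipschitz. As in Lemma 2, and because $K$ is continuous, any sequence of them with $\delta\to0$ has a subsequence converging uniformly to an unperturbed admissible solution.

That limit obeys (16). So for small $\delta$ no solution is stopped, and $|e|\le\eta$ on $[t_0+2T,t_0+4T]$. Restarting at $t_0+2T$, $t_0+4T,\dots$ proves the claim. □

The a priori bounds can be removed entirely if the settling time is allowed to depend on the data.

**Corollary 3.** There is one continuous, non-periodic law (4) on $t\ge0$ with the following property. For every ship (1) with $\mathbf M>0$, every reference of that ship on $[0,\infty)$ with bounded velocity and bounded, uniformly Hölder continuous input, and every $e(0)$, the error is zero from some finite time on.

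**Proof.** Set $K=0$ on $[0,1]$, and suppose a bounded $K$ has been defined on $[0,j]$. Consider the class given by $\Lambda=j$ and $\omega(h)=jh^{1/j}+h$. By (B), there is $R_j$ that bounds $|e|$ on $[j,j+1]$ for all data of this class with $|e(0)|\le j$, when $K$ is extended by zero.

On $[j,j+1]$, use zero followed by the law of Lemma 5 for this class, with $R_0=R_j$ and $T=1$, timed to end at $j+1$. The resulting law is continuous. It is bounded on bounded time intervals, so solutions exist for every ship.

Any given ship, reference and initial error belong to the $j$-th class for large $j$. Then $e(j+1)=0$, and by forward uniqueness the error remains zero. □

## 6. Conclusion

Given bounds on the hull and on the reference, one static periodic law achieves global, uniformly stable, exact tracking of all six states in a prescribed time, with no excitation condition. The law is continuous when the reference input has a given modulus of continuity. Theorem 3 shows that a bound on that input cannot in general replace the modulus.

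The results establish what is achievable for model (1), and no simulations are reported. The gains are large, the maneuvers become arbitrarily fast near the end of each period, and some gains are fixed by a compactness argument. The current input of the reference must be available, and the tolerance in Corollary 2 is not quantified. Actuator limits, nonlinear damping and large disturbances are not treated.
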